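# Seesaw for Adam Itself: A Finite-Sample Loss Law for Learning Rate and Batch Size Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Seesaw (Meterez et al., 2025) shortens training by trading learning rate decay for batch size growth, following the rule that only $\eta/\sqrt B$ matters. The rule is used with Adam. It was proved for normalized SGD, up to a constant factor, assuming that noise dominates the gradient throughout the run.

We prove it for Adam, with momentum, a per-coordinate random preconditioner and fixed $\beta_1,\beta_2$. On linear regression with additive noise and arbitrary covariance, we give an explicit formula for Adam's loss that depends on the schedule only through $\eta/\sqrt B$ as a function of the token count. Its error vanishes as the run moves below the edge of stability. The error factor is independent of the condition number and grows more slowly than any power of the dimension or the horizon. Noise domination is a conclusion of the theorem. The formula also holds for true Gaussian minibatches that are large enough, and it can fail by an unbounded factor above the edge.

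## 1 Introduction

A larger batch processes the same data in fewer serial steps, so it is useful to know when batch growth can replace learning rate decay. Meterez et al. (2025) proposed an exchange rule for adaptive optimizers: dividing the learning rate by $\alpha$ and multiplying the batch size by $b$ affects the loss only through $\alpha\sqrt b$. Their scheduler, Seesaw, takes $\alpha=\sqrt b$. In language model pretraining it matches cosine decay with about 36% fewer steps.

Their experiments use Adam with $(\beta_1,\beta_2)=(0.9,0.95)$. Their proof removes momentum and replaces the preconditioner by one deterministic scalar. It then assumes that this scalar is dominated by noise, which turns the method into SGD. Adam admits no such reduction. Its denominator averages about twenty gradients, so it remains random and correlated with the numerator. The update is a nonlinear function of the past, applied in a basis unrelated to the Hessian.

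This paper asks: *does Adam itself obey the exchange rule, over long runs on ill-conditioned, high-dimensional problems?*

### 1.1 Theoretical Contributions

Let $\rho$ be the effective learning rate times the largest preconditioned curvature. The edge of stability is at $\rho$ of order one. Precise statements are in Section 4.

**Theorem** (Informal version of Theorem 1). *Suppose that $\rho$ is small, the schedule does not change too quickly, and the initial error is not concentrated in one direction. Then noise dominates every coordinate of every gradient. Adam's expected loss equals an explicit functional of the token-indexed profile of $\eta/\sqrt B$. The error is $\rho^{1/2-o(1)}$ times a smoothed version of that functional, for any covariance and for any dimension and horizon polynomial in $1/\rho$.*

**Corollary** (Informal version of Corollary 1). *Two such Adam runs with the same $\alpha\sqrt b$ and the same tokens per phase have the same loss curve, up to this error. The parameters $\beta_1,\beta_2$ need not be rescaled.*

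Theorem 1 concerns additive Gaussian gradient noise. Theorem 2 transfers it to true minibatches under a lower bound on the batch size. Proposition 1 shows that a restriction on $\rho$ is necessary.

## 2 Related Work

**Batch size schedules.** The exchange of learning rate decay for batch growth goes back at least to Smith et al. (2018). For SGD, B. Li et al. (2025) express the loss as a functional of the schedule. J. Wang et al. (2026) and Bordelon and Mori (2026) optimize such functionals over batch sizes. Lavie et al. (2026) study a solvable model of adaptive learning rate rescaling. Our additive model is the noisy quadratic model of G. Zhang et al. (2019), without the restriction to a diagonal Hessian.

**Stochastic differential equations.** Malladi et al. (2022) justify square-root scaling for Adam through an SDE; see also Compagnoni et al. (2024). These approximations concern a fixed dimension and a bounded interval of continuous time, with $\beta_2\to1$. X. Li et al. (2025) and K. Zhang et al. (2026) reach longer times near a fixed manifold of minimizers, in small learning rate limits.

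**Risk curves for adaptive methods.** The closest works are Xiao et al. (2024) and Z. Wang et al. (2026). The first proves high-dimensional risk curves for signSGD over $O(d)$ steps. It identifies the diagonal preconditioner and the entrywise reshaping of the noise that also appear below, and conjectures an extension to Adam. The second derives a functional scaling law for signSGD and extends it to Adam by quasi-static approximations. The form of our law is therefore anticipated by these papers. Our contribution is a finite-sample proof for Adam that is uniform over covariances and nearly uniform in dimension and time.

**Techniques.** Dereich and Jentzen (2024) also treat Adam's update as a function on a weighted space of gradient histories. We borrow from stochastic homogenization (Gloria and Otto, 2011) the idea of combining Green's function bounds with a Poincaré inequality.

## 3 Seesaw for Adam: Algorithmic Details

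We start with a heuristic derivation. Adam's update is

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{v_t}}.$$

Each coordinate of $m_t/\sqrt{v_t}$ is the same function of that coordinate's gradient history:

$$\Phi(g_0,g_1,\dots)=\frac{(1-\beta_1)\sum_k\beta_1^kg_k}{\big((1-\beta_2)\sum_k\beta_2^kg_k^2\big)^{1/2}}.$$

Since $\Phi$ is scale invariant, we may measure gradients in units of their noise. The signal is then proportional to $\sqrt B$. If it is small and slowly varying, then on average $\Phi(\text{noise}+\text{signal})\approx\Phi(\text{noise})+a\cdot\text{signal}$ for a constant $a$.

A step thus has drift proportional to $\eta\sqrt B$ and variance proportional to $\eta^2$. Per token these are $\eta/\sqrt B$ and its square, which suggests the exchange rule.

### 3.1 From Linearization to a Proof

There are two obstacles. Flat directions can accumulate the linearization error for the whole run, so a direct estimate loses a power of the horizon or of the condition number. The signal must also be small in every coordinate, and deducing this from the loss costs a factor as large as the dimension.

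Both are avoided by symmetry. The trajectory is an odd function of the noise and the initial error. An odd function of Gaussian variables is bounded, in $L^q$, by its gradient. It is therefore enough to understand how Adam forgets a single perturbation. Lemma 3 shows that it obeys the smoothing estimates of gradient flow, which need no spectral gap.

### 3.2 Achievable Speedups

The quantity $\rho_t$ defined below is proportional to $\eta_t\sqrt{B_t}$. Hence $\sum_t\rho_t$ is the same for all schedules with a given profile of $\eta/\sqrt B$. Under a cap $\rho_t\le\bar\rho$, every such schedule needs at least $\sum_t\rho_t/\bar\rho$ steps. Equality holds exactly when $\rho_t\equiv\bar\rho$, which is the Seesaw rule.

## 4 Theoretical Analysis

**Setup and notation.** Let $H\succeq0$ be a $d\times d$ matrix with positive diagonal. The excess risk is $\mathcal E(w)=\frac12\|w-w^\star\|_H^2$. For $t=0,\dots,T-1$, Adam receives

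$$g_t=H(w_t-w^\star)+\mathcal N(0,\sigma_t^2H),\qquad \sigma_t=\sigma/\sqrt{B_t},\tag{1}$$

with independent noise at each step. The schedule is deterministic. The initial error $w_0-w^\star$ is Gaussian, possibly deterministic, and independent of the noise. The buffers are warm: for $t<0$ we set $w_t=w_0$ and $B_t=B_0$, and the moving averages run over the whole past.

Put

$$D=\mathrm{diag}(\sqrt{H_{ii}}),\qquad M=D^{-1/2}HD^{-1/2},\qquad L=\|M\|,\qquad z_t=D^{1/2}(w_t-w^\star).$$

Let $D_{\min}=\min_iD_{ii}$ and $\Sigma_0=\mathbb Ez_0z_0^\top$.

Two quantities summarize the optimizer. Let $(X_t,X'_t)_{t\in\mathbb Z}$ be independent pairs of standard Gaussians with correlation $y$, and write $\Phi_t(X)=\Phi(X_t,X_{t-1},\dots)$. Define

$$a=\sum_{k\ge0}\mathbb E[X_{-k}\Phi_0(X)]>0,\qquad \varphi(y)=\sum_{j\in\mathbb Z}\mathbb E[\Phi_0(X)\Phi_j(X')].$$

They depend only on $\beta_1,\beta_2$. The effective noise covariance is

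$$\Omega_{ij}=\sqrt{D_{ii}D_{jj}}\;\varphi\big(H_{ij}/\sqrt{H_{ii}H_{jj}}\big).$$

Let $N_t=\sum_{s<t}B_s$. The *profile* of the schedule is $\gamma(N)=\eta_t/\sqrt{B_t}$ for $N\in[N_t,N_{t+1})$. Set $\tau(N',N)=\frac a\sigma\int_{N'}^N\gamma$. The predicted loss and its smoothed version are

$$\mathcal R(N)=\tfrac12\mathrm{Tr}\big[Me^{-2\tau(0,N)M}\Sigma_0\big]+\tfrac12\int_0^N\gamma(N')^2\,\mathrm{Tr}\big[Me^{-2\tau(N',N)M}\Omega\big]\,dN',$$

$$\mathcal R^+(N)=\tfrac12\mathrm{Tr}\big[M(I+\tau(0,N)M)^{-1}\Sigma_0\big]+\tfrac12\int_0^N\gamma(N')^2\,\mathrm{Tr}\big[M^2(I+\tau(N',N)M)^{-1}\big]\,dN'.$$

We write these as $\mathtt{bias}+\mathtt{variance}$ and $\mathtt{bias}^++\mathtt{variance}^+$. Both depend on the schedule only through $\gamma$. Finally, let

$$\rho_t=\frac{L\eta_t}{\sigma_t},\qquad h_t=\frac{a\eta_t}{\sigma_t},\qquad \tau_{s,t}=\sum_{s\le j<t}h_j=\tau(N_s,N_t),\qquad R_{s,t}=\big(M(I+\tau_{s,t}M)^{-1}\big)^{1/2}.$$

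### 4.1 Main Results

Fix $\varepsilon\in(0,1)$ and let $W=\lceil\varepsilon^{-2}\rceil$. All three assumptions concern the inputs of the run. None concerns its trajectory.

**Assumption 1** (Regular schedule). Over any $W$ consecutive steps, $\log\eta_t$ and $\log B_t$ each have total variation at most 2.

This permits smooth schedules. It also permits jumps by factors up to 4 that are at least $W$ steps apart.

**Assumption 2** (Below the edge). For $0\le s\le t<T$, we have $\rho_sB_t/B_s\le\varepsilon^2(1+D_{\min}\tau_{s,t})$.

At constant batch size this says $\rho_t\le\varepsilon^2$. In general, $\max_t\rho_t\le\varepsilon^2B_{\min}/B_{\max}$ suffices.

**Assumption 3** (Spread-out start). For $0\le t<T$, we have $\|R_{0,t}\Sigma_0R_{0,t}\|\le\varepsilon^2\sigma_t^2$.

It suffices that $\|M^{1/2}\Sigma_0M^{1/2}\|\le\varepsilon^2\sigma^2/B_{\max}$. This limits the initial loss in each direction, while the total may be large. For example, take $H$ with unit diagonal, $w_0=0$ and $w^\star\sim\mathcal N(0,I/d)$. The expected initial loss is $1/2$, and the assumption holds when $B_{\max}\le\varepsilon^2\sigma^2d/\|H\|$.

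**Theorem 1** (Loss law for Adam). *Fix $0\le\beta_1<\sqrt{\beta_2}<1$ and $\kappa>0$. There is a constant $C_0=C_0(\beta_1,\beta_2,\kappa)$ with the following property. If Assumptions 1–3 hold and*

$$\delta:=C_0\,\varepsilon\,(dT/\varepsilon)^\kappa\le1,$$

*then:*

*(a) Noise dominates every coordinate at every step:*

$$\mathbb E\max_{t<T,\ i\le d}\frac{(\partial_i\mathcal E(w_t))^2}{\sigma_t^2H_{ii}}\le\delta^2.$$

*(b) For all $W\le t\le T$,*

$$\big|\mathbb E\,\mathcal E(w_t)-\mathcal R(N_t)\big|\le\delta\,\mathcal R^+(N_t).$$

Part (a) implies that $\mathbb E\|g_t\|^2$ is within a factor $1+\delta^2$ of $\sigma^2\mathrm{Tr}(H)/B_t$. This is the variance domination that Meterez et al. assume. The next lemma says when (b) is a relative error bound.

**Lemma 1** (Size of the error term). *Under Assumption 2, with $C=C(\beta_1,\beta_2)$,*

$$\mathtt{variance}^+\le C\,\frac{\max\gamma}{\min\gamma}\log(2+T)\,\mathtt{variance}.$$

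*Always $\mathtt{bias}^+\le\mathbb E\,\mathcal E(w_0)$. Regard the bias as a function of $\tau=\tau(0,N)$. If $\mathtt{bias}(u\tau)\le Au^{-\zeta}\mathtt{bias}(\tau)$ for all $u\in(0,1]$ and some $\zeta<1$, then $\mathtt{bias}^+\le(1+\frac{2A}{1-\zeta})\,\mathtt{bias}$.*

**Corollary 1** (Adam equivalence). *Consider two schedules with the same profile, each satisfying the hypotheses of Theorem 1 with at most $T$ steps. If the runs have both used $N$ tokens after $t\ge W$ and $t'\ge W$ steps, then*

$$\big|\mathbb E\,\mathcal E(w_t)-\mathbb E\,\mathcal E(w'_{t'})\big|\le2\delta\,\mathcal R^+(N).$$

*In particular, this applies to the phase schedules $(\eta\alpha_1^{-k},Bb_1^k)$ and $(\eta\alpha_2^{-k},Bb_2^k)$ when $\alpha_1\sqrt{b_1}=\alpha_2\sqrt{b_2}$ and each phase contains the same number of tokens in both runs.*

This follows by applying Theorem 1 to each run.

**Remark 1.** Assumption 2 allows any number of Seesaw phases. Suppose $\alpha\ge\sqrt b\ge1$, all phases contain equally many tokens, and the last has $\tau$-length at least $1/D_{\min}$. If $s$ and $t$ lie in phases $j$ and $k\ge j+2$, then phase $j+1$ alone gives $D_{\min}\tau_{s,t}\ge b^{k-j-1}$. Hence $b\rho_0\le\varepsilon^2$ suffices.

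We next turn to the sampling model of Meterez et al. The batch gradient is now the average of $B_t$ fresh least-squares gradients, with $x\sim\mathcal N(0,H)$ and $y\mid x\sim\mathcal N(\langle w^\star,x\rangle,\sigma^2)$.

**Theorem 2** (True minibatches). *Let $r=\mathrm{Tr}(M)/L$. Theorem 1 and Corollary 1 hold for these gradients if, in addition,*

$$B_{\min}\ge r\max\{T/\varepsilon^2,\ r\}\qquad\text{and}\qquad \mathbb E\,\mathcal E(w_0)\le\sigma^2/\sqrt{B_{\min}}.$$

### 4.2 When Does the Equivalence Fail?

Meterez et al. hypothesize that past some batch size, further growth cannot replace learning rate decay. The following bound exhibits such a loss floor for Adam.

**Proposition 1.** *In model (1), take $d=1$, $w_0=w^\star$, and a constant schedule with $\rho\ge2$. There are $c,C>0$, depending only on $\beta_1,\beta_2$, such that for $T\ge C\log\rho$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(w_t)\ge\frac{c\,\eta^2H}{\log\rho}.$$

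In this example $\mathcal R\le\varphi(1)\eta^2H/(4a\rho)$. The loss therefore exceeds the prediction by a factor of order at least $\rho/\log\rho$.

## 5 Discussion and Conclusions

Well below the edge of stability, Adam on a noisy quadratic behaves like a linear method with preconditioner $D^{-1}$ and noise covariance $\Omega$. This holds for every covariance and over polynomially long runs. The exchange rule behind Seesaw follows with leading constant one. Seesaw is also the fastest way to realize a given profile under a cap on $\rho$.

The result has limits. Its constants are not optimized, and it does not describe $\rho$ of order one or an initial phase in which the signal dominates. We omit weight decay and Adam's numerical stabilizer. For true minibatches we need a batch size that grows with the horizon and the effective rank, and we do not know whether this is necessary.

## A Proofs for Section 4

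### A.1 Preliminaries

**Conventions.** Replacing $(H,\sigma)$ by $(c^2H,c\sigma)$ changes neither Adam's iterates nor the statements, so we take $L=1$. Then $D_{ii}=M_{ii}\le1$ and $h_t\le a\varepsilon^2$. Put

$$n=dT/\varepsilon,\qquad K=n^{\kappa/40},\qquad \vartheta=\beta_2^{1/4},\qquad x_{s,t}=1+\tau_{s,t}.$$

Constants $C$ depend on $\beta_1,\beta_2,\kappa$ and on a moment order $q$, which will be fixed in terms of $\kappa$. Exponents written $O(1)$ are absolute. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector, and $\|\cdot\|_F$ for the Frobenius norm.

By taking $C_0$ large, we may assume that $\varepsilon$ is small, $n$ is large, $h_t\le1$ and $\varepsilon K^{40}\le1$. Then

$$\sum_{s\le j<t}h_j\big(x_{s,j}^{-1}+x_{j+1,t}^{-1}\big)\le C\log n.\tag{2}$$

Since $\eta_j^2/\sigma_t^2=(h_j/a)\,\rho_jB_t/B_j$, Assumption 2 gives, for $t<T$,

$$\sum_{j<t}\frac{\eta_j^2}{x_{j+1,t}(1+D_{\min}\tau_{j+1,t})}\le C\varepsilon^2\sigma_t^2\log n.\tag{3}$$

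**Histories.** Give sequences $(g_k)_{k\ge0}$ the Hilbert norm $|g|^2=(1-\beta_2)\sum_k\beta_2^kg_k^2$. Let $\mathbf 1_k$ be the $k$th unit sequence, so $|\mathbf 1_k|\le\vartheta^{2k}$, and let $\mathbf 1=\sum_k\mathbf 1_k$.

Because $\beta_1^2<\beta_2$, the function $\Phi$ is a bounded linear functional divided by the norm. It is odd and smooth away from 0, and

$$\|\Phi^{(j)}(g)\|\le\frac C{|g|^j}\quad(j\le2),\qquad \|\Phi^{(j)}(g)-\Phi^{(j)}(g')\|\le\frac{C|g-g'|}{\min(|g|,|g'|)^{j+1}}\quad(j\le1).\tag{4}$$

For a standard Gaussian sequence $X$, the variable $1/|X|$ has all moments, since $|X|^2$ dominates a multiple of a chi-square with arbitrarily many degrees of freedom. Integration by parts and sign symmetry give

$$a=\mathbb E\,\Phi'(X)[\mathbf 1]=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\big[X_k^2/|X|\big]>0.$$

Let $U=D^{-1/2}M^{1/2}$. The matrix $\Gamma=UU^\top=D^{-1}HD^{-1}$ has unit diagonal, so the rows of $U$ are unit vectors. We realize (1) as

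$$D^{-1}g_t/\sigma_t=p_t+\xi_t,\qquad p_t=UM^{1/2}z_t/\sigma_t,\qquad \xi_t=UZ_t,$$

with independent $Z_t\sim\mathcal N(0,I)$. Define the histories

$$\bar\xi^{t,i}=(\xi_{t-k,i})_k,\qquad \xi^{t,i}=\Big(\frac{\sigma_{t-k}}{\sigma_t}\xi_{t-k,i}\Big)_k,\qquad \mu^{t,i}=\Big(\frac{\sigma_{t-k}}{\sigma_t}p_{t-k,i}\Big)_k.$$

By scale invariance, Adam is exactly

$$z_{t+1}=z_t-\eta_tD^{1/2}\big(\Phi(\xi^{t,i}+\mu^{t,i})\big)_{i\le d}.\tag{5}$$

Assumption 1 gives $|\log(\sigma_{t-k}/\sigma_t)|\le1+k/W$. It also shows that this logarithm, summed in absolute value over $W$ consecutive values of $t$, is at most $k$. Put $\nu_t=\sum_k\vartheta^k|\sigma_{t-k}/\sigma_t-1|$. For small $\varepsilon$ it follows that

$$\vartheta^{2k}\frac{\sigma_{t-k}}{\sigma_t}\le C\vartheta^k,\qquad \sum_{t\in I}\nu_t\le C\quad\text{for every interval }I\text{ with }|I|\le W.\tag{6}$$

We regard all Gaussian inputs as one element $Z$ of the Hilbert space in which $Z_t$ has weight $\beta_2^{|t|}$. Smoothness refers to this space, and $\nabla F$ is the array of partial derivatives. The first lemma is the rotation argument of Pisier (1986).

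**Lemma 2.** *If $F$ is an odd $C^1$ function with values in a Euclidean space and $q\ge2$, then $\|F(Z)\|_q\le C_q\big\|\|\nabla F(Z)\|_F\big\|_q$.*

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $Z_\theta=Z\cos\theta+Z'\sin\theta$. Then $2F(Z)=-\int_0^\pi\nabla F(Z_\theta)\dot Z_\theta\,d\theta$. For each $\theta$, the pair $(Z_\theta,\dot Z_\theta)$ has the law of $(Z,Z')$. Apply Minkowski's inequality and the equivalence of Gaussian moments. ∎

The next lemma is deterministic. It is the reason no spectral gap is needed.

**Lemma 3** (Response to a perturbation). *Let $A\ge1$ and $h_t\le A\varepsilon^2$. Suppose matrices $Q_{t,k}$ satisfy $\|Q_{t,k}\|\le A\vartheta^k$ and*

$$h_t\Big(\sum_kQ_{t,k}-I\Big)=h_tE_t+S_{t+1}-S_t,\qquad \|E_t\|,\|S_t\|\le A\varepsilon.\tag{7}$$

*Assume $\delta_0=A^3\varepsilon\log n$ is sufficiently small. Let*

$$e_{t+1}=e_t-h_t\sum_kQ_{t,k}Me_{t-k}\quad(t\ge s),\qquad e_s=f,\tag{8}$$

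*where either $e_j=0$ for all $j<s$, or $e_j=f$ for all $j<s$. Then for $s\le t\le T$,*

$$\|M^{1/2}(e_t-e^{-\tau_{s,t}M}f)\|\le C\delta_0\|R_{s,t}f\|,\tag{9}$$

$$\|M^{1/2}e_t\|\le C\|R_{s,t}f\|,\qquad \|UM^{1/2}e_t\|_\infty\le\frac{C\|R_{s,t}f\|}{\sqrt{1+D_{\min}\tau_{s,t}}}.\tag{10}$$

*Proof.* Fix $\theta\in\{0,\frac12\}$ and set

$$F=\|M^\theta f\|,\qquad Y=\max_{s\le t\le T}x_{s,t}^{1-\theta}\|Me_t\|,\qquad y_t=Yx_{s,t}^{\theta-1}.$$

Since $h_j\le1$, we have $\|Me_{t-k}\|\le(1+k)y_t$ for all $k\ge0$. Hence $\|e_{t+1}-e_t\|\le CAh_ty_t$. Summing these increments, and allowing for the possible jump at time $s$, gives

$$\Big\|\sum_kQ_{t,k}M(e_t-e_{t-k})\Big\|\le CA^3\varepsilon^2y_t+CA\vartheta^{t-s}F.$$

Let $\tilde e_t=e_t+S_tMe_t$. By (7) and (8),

$$\tilde e_{t+1}=(I-h_tM)\tilde e_t+h_t(MS_t-E_t)Me_t+h_t\sum_kQ_{t,k}M(e_t-e_{t-k})+S_{t+1}M(e_{t+1}-e_t).$$

Also $\|(I-h_tM-e^{-h_tM})\tilde e_t\|\le h_t^2\|M\tilde e_t\|\le2h_t^2y_t$. Therefore $\tilde e_{t+1}=e^{-h_tM}\tilde e_t+r_t$, where

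$$\|r_t\|\le CA^3\varepsilon h_ty_t+CA^2\varepsilon^2\vartheta^{t-s}F.$$

Unrolling gives

$$e_t-e^{-\tau_{s,t}M}f=-S_tMe_t+e^{-\tau_{s,t}M}S_sMf+\sum_{j=s}^{t-1}e^{-\tau_{j+1,t}M}r_j.$$

For $\alpha\in\{\frac12,1\}$ we have $\|M^\alpha e^{-\tau M}\|\le(1+\tau)^{-\alpha}$. We also have

$$\sum_{j=s}^{t-1}h_jx_{j+1,t}^{-\alpha}x_{s,j}^{\theta-1}\le Cx_{s,t}^{\theta-\alpha}\log n,\qquad \sum_{j=s}^{t-1}\vartheta^{j-s}x_{j+1,t}^{-\alpha}\le Cx_{s,t}^{-\alpha}.$$

The first bound follows from (2), since one of $x_{s,j}$ and $x_{j+1,t}$ is at least $x_{s,t}/2$. The second follows from $x_{s,t}\le(2+j-s)x_{j+1,t}$. Consequently

$$\|M^\alpha(e_t-e^{-\tau_{s,t}M}f)\|\le C\delta_0(Y+F)\,x_{s,t}^{\theta-\alpha}.$$

Taking $\alpha=1$ gives $Y\le F+C\delta_0(Y+F)$, so $Y\le3F$.

Now fix $t$ and split $f=f_++f_-$ according to whether the eigenvalue of $M$ exceeds $1/x_{s,t}$. Both $x_{s,t}^{-1/2}\|f_+\|$ and $\|M^{1/2}f_-\|$ are at most $\sqrt2\|R_{s,t}f\|$. Use $\theta=0$ for $f_+$ and $\theta=\frac12$ for $f_-$. By linearity we obtain (9) and

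$$\|Me_t\|\le Cx_{s,t}^{-1/2}\|R_{s,t}f\|.$$

The first part of (10) follows from (9) and $\lambda e^{-2\tau\lambda}\le\lambda/(1+\tau\lambda)$. The second follows from $\|UM^{1/2}e\|_\infty\le\min\{\|M^{1/2}e\|,\ D_{\min}^{-1/2}\|Me\|\}$. ∎

We next verify (7) on an event determined by the noise alone. Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma 4** (Typical noise). *There is an even $C^1$ function $\chi(Z)\in[0,1]$ with $\|\nabla\chi\|\le n^{O(1)}1_{\{\chi\ne1\}}$ and $\mathbb P(\chi\ne1)\le C_cn^{-c}$ for every $c$. On its support, for all $0\le t<T$ and all $i$,*

$$|\xi^{t,i}|,\ |\bar\xi^{t,i}|\ge\frac1{2K},\qquad |\xi^{t,i}-\bar\xi^{t,i}|\le2K\nu_t,$$

*and the matrices $Q_{t,k}=a^{-1}\mathrm{diag}_i(\Phi'(\xi^{t,i})[\mathbf 1_k])$ satisfy (7) with $A=CK$.*

*Proof.* Consider the $n^{O(1)}$ even functions

$$\frac1{|\xi^{t,i}|},\qquad \frac1{|\bar\xi^{t,i}|},\qquad \frac{|\xi^{t,i}-\bar\xi^{t,i}|}{\nu_t},\qquad \frac{\sum_{t\in I}h_t(\Phi'(\xi^{t,i})[\mathbf 1]-a)}{\sqrt W\max_Ih}.$$

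Here $I\subset[0,T)$ ranges over intervals of length at most $W$. The third function is omitted if $\nu_t=0$.

Each has $L^q$ norm at most $C_q$ for every $q$. For the first two this is the chi-square bound above, and for the third it is Minkowski's inequality.

For the fourth, (4) and (6) let us replace $\xi$ by $\bar\xi$ at bounded cost. Following Wu (2005), write $\Phi'(\bar\xi^{t,i})[\mathbf 1]-a$ as the sum over $k\ge0$ of its martingale increments at times $t-k$. Resampling $\xi_{t-k,i}$ and using (4) bounds the $k$th increment by $C_q\vartheta^{2k}$ in $L^q$. For fixed $k$ these increments are martingale differences in $t$. Apply Burkholder's inequality and sum over $k$.

Let $\chi$ be the product of $\psi(V/K)$ over all these functions $V$. Markov's inequality gives the probability bound, and (4) gives the gradient bound.

For (7), write $Q_t=\sum_kQ_{t,k}$ and cut $[0,T)$ into blocks of length $W$. On a full block $I$, let $E_t=\sum_{j\in I}h_j(Q_j-I)/\sum_{j\in I}h_j$. On a final short block, let $E_t=0$. Set $S_0=0$ and define $S_t$ by (7), so that it returns to zero after each full block. The $h_j$ are comparable within a block. Hence $\|E_t\|\le CK/\sqrt W$ and $\|S_t\|\le CK\sqrt W\varepsilon^2$. ∎

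Finally, we compute the loss of the linear process that Adam will be shown to follow:

$$\bar z_{t+1}=e^{-h_tM}\bar z_t-\eta_tD^{1/2}\bar u_t,\qquad \bar u_{t,i}=\Phi(\bar\xi^{t,i}),\qquad \bar z_0=z_0.$$

**Lemma 5.** *We have $\Omega\succeq a^2M$ and $\mathcal R\le C\mathcal R^+$. For $t\ge W$,*

$$\big|\tfrac12\mathbb E\|M^{1/2}\bar z_t\|^2-\mathcal R(N_t)\big|\le C\varepsilon^2\mathcal R^+(N_t).$$

*Proof.* Let $\Phi_{j,l}$ be the component of $\Phi_j(X)$ in the $l$th Wiener chaos, and let $c_{j,l}=\mathbb E[\Phi_{0,l}\Phi_{j,l}]=c_{-j,l}$. Only odd $l$ occur.

For $j>0$, the chaos components of $\mathbb E[\Phi_j\mid X_1,\dots,X_j]$ are centered and independent of those of $\Phi_0$. Cauchy–Schwarz and (4) therefore give

$$\sum_l|c_{j,l}|\le\|\Phi_0\|_2\,\big\|\Phi_j-\mathbb E[\Phi_j\mid X_1,\dots,X_j]\big\|_2\le C\vartheta^{j}.$$

Each $\varphi_l=\sum_jc_{j,l}$ is a long-run variance, so it is nonnegative. Moreover $\varphi_1=a^2$.

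Let $M_l=M\circ\Gamma^{\circ(l-1)}\succeq0$, where $\circ$ is the entrywise product. Mehler's formula gives

$$D^{1/2}\,\mathbb E[\bar u_s\bar u_{s+j}^\top]\,D^{1/2}=\sum_lc_{j,l}M_l,\qquad \Omega=\sum_l\varphi_lM_l\succeq a^2M.$$

Let $(\lambda_i,o_i)$ be the eigenpairs of $M$. The numbers $o_j^\top\big((o_io_i^\top)\circ\Gamma^{\circ(l-1)}\big)o_j$ form a doubly stochastic matrix (Bapat and Sunder, 1985). They are nonnegative by the Schur product theorem, and both marginals equal one because $\Gamma$ has unit diagonal. Since $\lambda/(1+\tau\lambda)$ increases in $\lambda$, Birkhoff's theorem and the rearrangement inequality give

$$\mathrm{Tr}\big[Me^{-2\tau M}M_l\big]\le\mathrm{Tr}\big[M(I+\tau M)^{-1}M_l\big]\le\mathrm{Tr}\big[M^2(I+\tau M)^{-1}\big].\tag{11}$$

In particular, $\mathcal R\le C\mathcal R^+$.

The initial condition contributes exactly $\mathtt{bias}$ to the loss of $\bar z_t$. For the noise, fix an eigenpair $(\lambda,o)$. Let $\omega_s=\eta_se^{-\lambda\tau_{s+1,t}}$ for $0\le s<t$, and $\omega_s=0$ otherwise. The noise variance along $o$ is

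$$\sum_lo^\top M_lo\sum_jc_{j,l}\sum_s\omega_s\omega_{s+j}.$$

On any $W$ consecutive steps in $[0,t)$, $\log\omega_s$ has bounded variation. Since $t\ge W$, including the two endpoints we get

$$\Big|\sum_s\omega_s\omega_{s+j}-\sum_s\omega_s^2\Big|\le\frac{j^2}2\sum_s(\omega_{s+1}-\omega_s)^2\le\frac{Cj^2}W\sum_s\omega_s^2.$$

Multiply by $\lambda/2$, sum over eigenpairs, and use (11). The noise contributes

$$\tfrac12\sum_{s<t}\eta_s^2\,\mathrm{Tr}\big[Me^{-2\tau_{s+1,t}M}\Omega\big]+O(\varepsilon^2\mathcal R^+).$$

Since $\eta_s^2=\int_{N_s}^{N_{s+1}}\gamma^2$, the main term is $(1+O(\varepsilon^2))\,\mathtt{variance}$. ∎

### A.2 Proofs of Main Statements

**Proof of Theorem 1.** By Lemma 5 and Cauchy–Schwarz, it suffices to prove

$$\Big\|\max_{t<T}\|p_t\|_\infty\Big\|_2\le C\varepsilon K^{30},\qquad \|M^{1/2}(z_t-\bar z_t)\|_2\le C\varepsilon K^{30}\sqrt{\mathcal R^+(N_t)}\quad(t\ge W).\tag{12}$$

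*Symmetrization.* Choose a smooth odd function $\varsigma$ with $|\varsigma|,|\varsigma'|\le1$ and $\varsigma=1$ on $[2,\infty)$. Replace $z_0$ by

$$\varsigma(G)\,\mathbb Ez_0+\mathrm{Cov}(z_0)^{1/2}G',$$

where $G,G'$ are standard Gaussians that we include in $Z$. Conditioning on $G\ge2$ restores the original law and costs only a constant in (12). The Jacobian $J_0$ of the new $z_0$ satisfies $J_0J_0^\top\preceq\Sigma_0$.

*Truncation.* Put $\mu_*=\varepsilon K^5$. For $|\xi|>1/(3K)$ define

$$\hat\Phi(\xi,\mu)=\Phi(\xi)+\Phi'(\xi)[\mu]+\psi(|\mu|/\mu_*)\big(\Phi(\xi+\mu)-\Phi(\xi)-\Phi'(\xi)[\mu]\big).$$

This function is smooth and jointly odd. It equals $\Phi(\xi+\mu)$ when $|\mu|\le\mu_*$. By (4), for every $\mu$,

$$\|\partial_\mu\hat\Phi-\Phi'(\xi)\|\le CK^2\mu_*,\qquad \|\partial_\xi\hat\Phi-\Phi'(\xi)\|\le CK^2|\mu|.\tag{13}$$

Let $\hat z_t$ solve (5) with $\hat\Phi$ in place of $\Phi$, and define $\hat p_t,\hat\mu^{t,i}$ accordingly. Put $P=\max_{t<T}\|\hat p_t\|_\infty$, so that $|\hat\mu^{t,i}|\le CP$ by (6). The functions $\chi\hat z_t$ and $\chi\bar z_t$, extended by zero, are odd and $C^1$.

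*Linear equations.* Work on the support of $\chi$. Differentiating the recursion for $\hat z$ with respect to the state gives (8) with

$$Q_{t,k}=a^{-1}\mathrm{diag}_i\big(\partial_\mu\hat\Phi(\xi^{t,i},\hat\mu^{t,i})[\mathbf 1_k]\big).$$

We use Lemma 4 and absorb the first error in (13) into $E_t$. Lemma 3 then applies with $A=K^8$ and $\delta_0\le\varepsilon K^{25}$. It also applies if $\partial_\mu\hat\Phi$ is averaged along any segment in $\mu$. It therefore controls finite differences as well as derivatives.

In particular, write $\hat\Phi(\xi,\mu)=\Phi(\xi)+\int_0^1\partial_\mu\hat\Phi(\xi,u\mu)[\mu]\,du$ and treat $\Phi(\xi)$ as a forcing term. This gives

$$\|M^{1/2}\hat z_t\|\le CY_t,\qquad Y_t:=\|M^{1/2}z_0\|+\sqrt d\sum_{j<t}\eta_j.$$

The same bound holds everywhere for $z_t$ and $\bar z_t$, because $\Phi$ is bounded. Assumption 3, (3) and the definition of $\mathcal R^+$ give the crude estimates

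$$\|Y_t\|_{2q}\le Cn^{O(1)}\sigma_t\quad(t<T),\qquad \|Y_t\|_{2q}\le Cn^{O(1)}\sqrt{\mathcal R^+(N_t)}.\tag{14}$$

Let $G_{t,s}$ be the solution operator of (8) with zero prehistory. The derivatives with respect to $Z_s$ are

$$\partial_s\hat z_t=-\sum_{j=s\vee0}^{t-1}\eta_jG_{t,j+1}J_{j,s}M^{1/2},\qquad \partial_s\bar z_t=-\sum_{j=s\vee0}^{t-1}\eta_je^{-\tau_{j+1,t}M}\bar J_{j,s}M^{1/2},\tag{15}$$

where

$$J_{j,s}=\frac{\sigma_s}{\sigma_j}\mathrm{diag}_i\big(\partial_\xi\hat\Phi(\xi^{j,i},\hat\mu^{j,i})[\mathbf 1_{j-s}]\big),\qquad \bar J_{j,s}=\mathrm{diag}_i\big(\Phi'(\bar\xi^{j,i})[\mathbf 1_{j-s}]\big).$$

By (4), (6), (13) and Lemma 4,

$$\|J_{j,s}\|\le CK^2(1+P)\vartheta^{j-s},\qquad \|J_{j,s}-\bar J_{j,s}\|\le CK^3(P+\nu_j)\vartheta^{j-s}.\tag{16}$$

We will use Young's inequality in the form $\sum_s\big(\sum_{j\ge s}\vartheta^{j-s}c_j\big)^2\le C\sum_jc_j^2$.

*Noise dominates.* Apply the second bound in (10) to (15), using $\|R_{j+1,t}\|\le x_{j+1,t}^{-1/2}$. Apply it also to the initial derivative $J_0$, with constant prehistory. Assumption 3, (16) and (3) give

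$$\|\nabla\hat p_{t,i}\|^2\le C\varepsilon^2+\frac{CK^4(1+P)^2}{\sigma_t^2}\sum_{j<t}\frac{\eta_j^2}{x_{j+1,t}(1+D_{\min}\tau_{j+1,t})}\le C\varepsilon^2K^4(1+P)^2\log n.$$

Now apply Lemma 2 to $\chi\hat p_{t,i}$. By (14), Lemma 4 and Hölder's inequality, the term containing $\nabla\chi$ is at most $C/n\le C\varepsilon$. Take $q\ge40/\kappa$, so that $(dT)^{1/q}\le K$. Then

$$\|\chi P\|_q\le K\max_{t,i}\|\chi\hat p_{t,i}\|_q\le C\varepsilon K^3\sqrt{\log n}\,\big(1+\|\chi P\|_q\big).$$

The left side is finite by (14), and the coefficient on the right is below $1/2$. Hence

$$\|\chi P\|_q\le C\varepsilon K^4.\tag{17}$$

Let $\mathcal G=\{\chi=1,\ P\le\varepsilon K^{4.5}\}$. Its complement has probability at most $CK^{-q/2}$. On $\mathcal G$ the truncation is never active, so $\hat z=z$.

Fix $q=q(\kappa)$ large enough that this probability overcomes the powers of $n$ in (14). The complement of $\mathcal G$ then contributes at most $C\varepsilon$ and $C\varepsilon\sqrt{\mathcal R^+}$ to the two norms in (12). This proves the first bound in (12).

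*Comparison with the linear process.* Let $F=M^{1/2}(\hat z_t-\bar z_t)$. By (9), its derivative with respect to $(G,G')$ has squared Frobenius norm at most $C\delta_0^2\,\mathrm{Tr}(R_{0,t}^2\Sigma_0)$.

For the other derivatives, note that $R=R_{j+1,t}$ is an increasing function of $M$. For every matrix $J$, von Neumann's trace inequality therefore gives

$$\|RJM^{1/2}\|_F^2\le\sum_i\lambda_i(R^2)\,\lambda_i(JMJ^\top)\le\|J\|^2\,\mathrm{Tr}(R^2M).$$

In (15), split

$$G_{t,j+1}J-e^{-\tau_{j+1,t}M}\bar J=(G_{t,j+1}-e^{-\tau_{j+1,t}M})J+e^{-\tau_{j+1,t}M}(J-\bar J).$$

Apply (9) column by column, then (16) and Young's inequality. With $\pi_j=\eta_j^2\,\mathrm{Tr}(R_{j+1,t}^2M)$, this yields

$$\sum_s\|\partial_sF\|_F^2\le CK^6\sum_{j<t}\pi_j(\delta_0+P+\nu_j)^2.$$

We have $\sum_j\pi_j\le C\,\mathtt{variance}^+$. The $\pi_j$ are comparable over any $W$ consecutive steps. For $t\ge W$, (6) thus gives $\sum_j\pi_j\nu_j^2\le CW^{-1}\sum_j\pi_j$.

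Apply Lemma 2 to $\chi F$. Use (17) for $P$, and bound the term containing $\nabla\chi$ by (14). We obtain

$$\|\chi F\|_2\le CK^3(\delta_0+\varepsilon K^4+\varepsilon)\sqrt{\mathcal R^+(N_t)}.$$

Since $\hat z=z$ on $\mathcal G$, the second bound in (12) follows. ∎

**Proof of Lemma 1.** Change variables by $d\tau=(a/\sigma)\gamma\,dN'$ and use $\Omega\succeq a^2M$. With $\tau=\tau(0,N)$,

$$\mathtt{variance}^+\le\frac{\sigma\max\gamma}{2a}\sum_i\lambda_i\log(1+\tau\lambda_i),\qquad \mathtt{variance}\ge\frac{a\sigma\min\gamma}4\sum_i\lambda_i(1-e^{-2\tau\lambda_i}).$$

Since $\tau\lambda_i\le aT$, the first claim follows term by term. The other two follow from the identity $\mathtt{bias}^+=\int_0^\infty e^{-u}\,\mathtt{bias}(u\tau/2)\,du$ and the monotonicity of the bias. ∎

## B Minibatch Analysis

**Proof of Theorem 2.** Keep the notation and the symmetrized start of Appendix A. Denote the minibatch iterates by $z_t^\flat$, and define $p_t^\flat$ and $\mu^\flat$ accordingly. Put $y_t=M^{1/2}z_t^\flat$ and $s_t^2=\sigma^2+\|y_t\|^2$.

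*An exact coupling.* Each residual in the batch is $\mathcal N(0,s_t^2)$. Conditioning the features on the residuals shows that the gradient can be realized as

$$D^{-1}g_t=V_tUy_t+s_t\sqrt{V_t/B_t}\;U\big(I-y_ty_t^\top/s_t^2\big)^{1/2}Z_t.$$

Here $B_tV_t$ is an independent chi-square variable with $B_t$ degrees of freedom.

Let $\omega_t=\langle Z_t,y_t\rangle/\|y_t\|$, with $\omega_t=0$ if $y_t=0$. Then $D^{-1}g_t/\sigma_t=p_t^\flat+\xi_t+\zeta_t$, where

$$\zeta_t=\Big(\frac{s_t}\sigma\sqrt{V_t}-1\Big)\xi_t+\Big(V_t-1-\sqrt{\frac{V_t}{B_t}}\,\frac{\|y_t\|\,\omega_t}{s_t+\sigma}\Big)p_t^\flat.$$

The variables $A_t=1+\sqrt{B_t}\,|V_t-1|+|\omega_t|$ have uniformly bounded moments, and

$$|\zeta_{t,i}|\le2A_t^2\big(B_t^{-1/2}+\|y_t\|^2/\sigma^2\big)\big(|\xi_{t,i}|+|p_{t,i}^\flat|\big).\tag{18}$$

*A good event.* Put $\Theta_t=\sum_{j<t}\eta_j^2/x_{j+1,t}$. From $\rho_j\le\varepsilon^2$ and (2), we have $\Theta_t\le C\varepsilon^2\sigma^2\log n/B_{\min}$. The top eigenvalue of $M$ alone gives $\Theta_t\le C\mathcal R^+(N_t)$.

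Lemma 2, together with (10) and (14)–(17), gives for $t<T$

$$\|\chi M^{1/2}\hat z_t\|_q\le C\sqrt{\mathrm{Tr}(M\Sigma_0)}+CK^2\sqrt{r\Theta_t}+C\sigma_t/n\le CK^2\sigma B_{\min}^{-1/4}.$$

The last step uses $r\le\sqrt{B_{\min}}$ and the hypothesis on the initial loss.

Intersect $\mathcal G$ with the events

$$\|M^{1/2}\hat z_t\|\le K^3\sigma B_{\min}^{-1/4},\qquad \sum_k\vartheta^kA_{t-k}^2(1+|\xi_{t-k,i}|)\le K\qquad(0\le t<T,\ i\le d).$$

For large $q$ the complement is again negligible. This uses the bound $\|M^{1/2}z_t^\flat\|\le CY_t$, which holds for any gradients.

*Induction.* On this event we show that for all $t<T$,

$$\|y_t\|\le2K^3\sigma B_{\min}^{-1/4},\qquad \|p_t^\flat\|_\infty\le2\varepsilon K^{4.5}.$$

Both hold for $t\le0$. Suppose they hold before time $t$. For each $j<t$, (18) bounds the rescaled history of $\zeta$ by $CK^7/\sqrt{B_{\min}}$, which is at most $C\varepsilon K^7$. By (4), each coordinate of Adam's normalized update is then

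$$\hat\Phi(\xi,\mu^\flat)+O\big(K^8/\sqrt{B_{\min}}\big).$$

So $z^\flat-\hat z$ solves (8) with coefficients averaged along segments, zero initial data, and an added forcing term. Since $\mathrm{Tr}\,D=r$, the forcing at step $j$ has norm at most $C\eta_jK^8\sqrt{r/B_{\min}}$.

Use (10), Cauchy–Schwarz over $j$, (3), and $rT/B_{\min}\le\varepsilon^2$. This gives

$$\|M^{1/2}(z_t^\flat-\hat z_t)\|\le C\varepsilon K^8\sqrt{\Theta_t},\qquad \|p_t^\flat-\hat p_t\|_\infty\le C\varepsilon^2K^8\sqrt{\log n}.$$

These bounds close the induction, and the first also holds at $t=T$. Since $\Theta_t\le C\mathcal R^+(N_t)$, the estimates (12) hold for the minibatch run. Lemma 5 finishes the proof. ∎

## C Failure Above the Edge

**Proof of Proposition 1.** Measure gradients in units of their noise, and let $u_t=m_t/\sqrt{v_t}$. Then

$$g_t=p_t+\xi_t,\qquad p_{t+1}=p_t-\rho u_t,\qquad \mathcal E(w_t)=\frac{\eta^2H}{2\rho^2}\,p_t^2.$$

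We may assume $\sum_{t<T}\mathbb Ep_t^2\le T\rho^2$, since otherwise the claim already holds. Then $\sum_{t<T}\mathbb Ev_t\le T(1+\rho^2)$.

We have $(1-\beta_1)g_t=u_t\sqrt{v_t}-\beta_1u_{t-1}\sqrt{v_{t-1}}$ and $v_{t-1}\le v_t/\beta_2$. Hence there is $c_1>0$ such that $|u_t|,|u_{t-1}|\le2c_1$ implies $g_t^2\le v_t/2$. In that case $v_t\le\theta v_{t-1}$, where $\theta=2\beta_2/(1+\beta_2)<1$.

Choose $\ell=O(\log\rho)$ with $8(1+\rho^2)\theta^\ell\le(1-\beta_2)/16$. Call $t<T-\ell-1$ *quiet* if $|p_s|\le c_1\rho$ for all $s\in[t,t+\ell+1]$. A quiet time has $v_{t+\ell}\le\theta^\ell v_t$. Therefore either $v_t>8(1+\rho^2)$ or $|g_{t+\ell}|\le1/4$.

By Markov's inequality, the first alternative occurs at most $T/8$ times in expectation. The second has probability at most $1/4$ at each time, because $g_{t+\ell}$ is conditionally Gaussian with unit variance.

For $T\ge8(\ell+1)$, the expected number of times that are not quiet is thus at least $T/2$. Each $s$ belongs to at most $\ell+2$ windows, so

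$$\sum_{s<T}\mathbb Ep_s^2\ge\frac{c_1^2\rho^2T}{2(\ell+2)}.$$

Multiplying by $\eta^2H/(2\rho^2T)$ proves the claim. ∎
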